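# The Probability of Perfect Storage in Hopfield Associative Memory at and beyond Capacity

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper studies the probability that $m$ independent, uniformly random patterns are all stable in a Hebbian Hopfield network with $n$ neurons and zero thresholds. Both $0/1$ and $\pm1$ neurons are treated. We correct an integral formula of Lee, Kothari, and Shin, and prove that the corrected formula gives the logarithm of this probability with polynomially small relative error for $n/(20\log n)\le m\le n/(c_0\log n)$, where $c_0>2$ is fixed. This range extends well past capacity, where the probability decays as a stretched exponential. For $0/1$ neurons we show that the statement fails at $c_0=2$, and we obtain the limit law in the critical window. The proof combines a cavity argument with a normal approximation whose error is multiplicative.

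## 1. Introduction

An associative memory must at least keep the patterns that were written into it. In Hopfield's model [9] the patterns interfere with one another, so for random patterns this is itself a random event. Lee, Kothari, and Shin [12] defined the information capacity $\mathbf I_\alpha$ as the largest number of patterns that are all stable with probability at least $\alpha$. Their main theorem expresses that probability, for $0/1$ neurons, as the $n$th power of a one-dimensional integral.

Their derivation has no error bound. It applies a central limit theorem for fixed $m$ to a growing number of tail events, and it treats distinct neurons as independent. It also omits a sign in the correlation between patterns.

We restore the sign and prove the resulting formula, for uniformly random patterns and zero thresholds. The additive error is $n^{-1/6+o(1)}$ or less for every $m\le n$. More importantly, the formula gives the exponent of the probability even when that probability is very small. For example, take $0/1$ neurons and $m\sim n/(c\log n)$ with $2<c<8$. Then all patterns are stable with probability
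$$\exp\left(-n^{\sqrt{2c}-c/2+o(1)}\right),$$
and we find the logarithm up to a factor $1+o(1)$. In this range the formula of [12] misses the logarithm by an explicit constant factor. For $0/1$ neurons and fixed $\alpha\in(0,1)$, we also obtain
$$\mathbf I_\alpha=\frac{n}{8\log n-6\log\log n-4\log\big(32\sqrt{2\pi}\,\log(1/\alpha)\big)+o(1)}. \tag{1.1}$$

Section 2 describes the model. Section 3 reviews earlier estimates and introduces the corrected formula. Section 4 proves the main theorems. Section 5 evaluates the formula and compares it with its predecessors, and section 6 concludes.

## 2. The Hopfield memory model

**Assumption 2.1.** The stored bits $v_i^s$, for $1\le i\le n$ and $1\le s\le m$, are independent and uniform on $\{0,1\}$.

**Definition 2.1.** Put $x_i^s=2v_i^s-1$. The *column* of neuron $i$ is $x_i=(x_i^1,\dots,x_i^m)$. The Hebbian weights are $w_{ij}=\langle x_i,x_j\rangle$ for $i\ne j$, and $w_{ii}=0$.

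Throughout the paper,
$$N=n-1,\qquad L=\log n,\qquad a=\sqrt{N/m}.$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

When pattern $s$ is presented, neuron $j$ sends the signal $x_j^s+b$, where $b\in\{0,1\}$. For $b=1$ the signal is $2v_j^s$, which gives the $0/1$ model of [9, 12]. For $b=0$ we get the $\pm1$ model of [14]. An updated neuron is on if its total input is nonnegative, and off otherwise.

**Definition 2.2.** The *aligned field* of neuron $i$ is the vector $F_i\in\mathbb R^m$ with coordinates
$$F_i^s=\frac{x_i^s}{\sqrt{Nm}}\sum_{j\ne i}w_{ij}(x_j^s+b).$$
Neuron $i$ is *stable* if updating leaves it unchanged in each of the $m$ patterns. Thus
$$\min_sF_i^s>0\ \Longrightarrow\ i\text{ is stable}\ \Longrightarrow\ \min_sF_i^s\ge0. \tag{2.1}$$

**Definition 2.3** ([12]). Let $\mathbf P(\mathbf S_m)$ be the probability that all $m$ patterns are stable, or equivalently that all $n$ neurons are stable. The *information capacity* $\mathbf I_\alpha$ is the largest $m$ with $\mathbf P(\mathbf S_m)\ge\alpha$.

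## 3. Information capacity estimates

### 3.1 Earlier results and the proposed correction

For $\pm1$ neurons, McEliece, Posner, Rodemich, and Venkatesh [14] found the thresholds $n/(2L)$ for stability of most patterns and $n/(4L)$ for stability of all patterns. Their analysis uses a Poisson approximation near the threshold. Komlós and Paturi [11] established domains of attraction, and Bovier [4] proved sharp upper bounds on perfect retrieval. Recent work with $m$ proportional to $n$, such as [1, 17], concerns the free energy or retrieval with errors. We know of no earlier rigorous asymptotic formula for $\log\mathbf P(\mathbf S_m)$ beyond the critical window, and of no rigorous limit law for the $0/1$ model.

For $0/1$ neurons, treating all $nm$ fields as independent normal variables, in the manner of [2, 20], gives
$$G_{\rm ind}=\Phi\Big(\sqrt{N/(2m-2)}\Big)^{nm}. \tag{3.1}$$
Lee, Kothari, and Shin observed that the fields of one neuron share a common noise term. Using Gupta's transformation [8], they arrived at
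$$G_{\rm LKS}=\left[\int_{-\infty}^\infty\Phi^m\Big(\frac{h_*-\sqrt\rho\,z}{\sqrt{1-\rho}}\Big)\phi(z)\,dz\right]^n \tag{3.2}$$
in [12, Theorem 4.4]. Here $h_*=\sqrt{N/(2m-1)}$ is the standardized signal and $\rho=(m-2)/(2m-1)$.

Formula (3.2) imposes the stability condition for an off neuron in every pattern. In fact a neuron is on in some patterns and off in others, and the common noise acts on these two groups in opposite directions. We therefore compare $F_i$ with the vector
$$\widetilde F^s=a+\xi^s\zeta^s,\qquad \zeta^s=Z_s+bZ_0 .$$
The $Z$'s are standard normal, the $\xi$'s are uniform signs, and all are independent. The covariance matrix of $\zeta$ is $\Sigma=I+b^2\mathbf 1\mathbf 1^{T}$. For a margin $\kappa\in\mathbb R$ define
$$q(\kappa)=\mathbf P\big(\min_s\widetilde F^s\le\kappa\big).$$
Conditioning on $Z_0$, as in [8, 12], gives the corrected formula
$$G=(1-q(0))^n=\left[\int_{-\infty}^\infty\Big(\frac{\Phi(a+bz)+\Phi(a-bz)}2\Big)^m\phi(z)\,dz\right]^n. \tag{3.3}$$
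For $b=0$ this is $\Phi(a)^{nm}$.

To prove (3.3) we impose the stability conditions one neuron at a time. Two established techniques are involved. One is Slepian–Stein interpolation of a smoothed maximum; see Chatterjee [6] and Chernozhukov, Chetverikov, and Kato [7]. The other is the cavity method of spin glass theory [18]. The work lies in making the errors relative, and in keeping them small after conditioning on an event of very small probability.

## 4. Capacity based on multiplicative normal approximation

In this section $n$ is sufficiently large. The letter $C$ and the $O(\cdot)$ notation involve only absolute constants unless stated otherwise. Up to and including Theorem 4.1 we make the following assumption.

**Assumption 4.1.** We have $n/(20L)\le m\le n$, and $q=q(\kappa)$ satisfies $n^{-20}\le q\le L^{-24}$.

Set
$$\Lambda=nq+L^2,\qquad\eta=\sqrt{\Lambda/m},\qquad\beta=\eta^{-1/3},\qquad\delta=L^2/\beta,\qquad\varepsilon=L\delta=L^3\eta^{1/3}.$$
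Since $q+L^2/n\le\eta^2\le20L(q+L^2/n)$,
$$\max(q,n^{-1/2})\le\varepsilon\le CL^{7/2}(q+1/n)^{1/6}=O(L^{-1/2}). \tag{4.1}$$
In particular, any quantity of size $n^{O(1)}e^{-L^2/2}$ is $o(q\varepsilon)$. We use this without further comment.

**Proposition 4.1.** If $|u-\kappa|\le1$, then $q(u)=q\,e^{O(L|u-\kappa|)}$.

**Proof.** Each $\widetilde F^s$ is normal with mean $a$ and variance $1+b^2$. Hence $q<1/2$ forces $a-\kappa>0$. The inequality $n^{-20}\le q\le me^{-(a-\kappa)^2/4}$ then gives $a-\kappa\le C\sqrt L$. So for $|u-\kappa|\le1$ we have $|a-u|\le C\sqrt L$ and $q(u)\ge n^{-C}$.

Given $Z_0$ and $\xi$, the events $\{\widetilde F^s\le u\}$ are independent with probabilities $\bar\Phi(y_s)$, where $y_s=a-u+b\xi^sZ_0$. Since $\phi(y)\le(1+|y|)\bar\Phi(y)$, the conditional probability of their union has derivative
$$\sum_s\phi(y_s)\prod_{t\ne s}\Phi(y_t)\le(1+|a-u|+|Z_0|)\sum_s\bar\Phi(y_s)\prod_{t\ne s}\Phi(y_t).$$
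The last sum is the probability that exactly one event occurs, so it is at most the probability of the union. Therefore
$$0\le q'(u)\le CLq(u)+\mathbf E\big[|Z_0|;\,|Z_0|>L\big]=O(Lq(u)).\qquad∎$$

We now smooth the stability condition. Fix $u\in\{\kappa-\delta,\kappa+\delta\}$. For $f\in\mathbb R^m$ define
$$e_s=e^{-\beta(f^s-u)},\qquad\psi=\frac1{1+\sum_se_s},\qquad p_s=e_s\psi,\qquad g=1-\psi=\sum_sp_s,\qquad U=-\log\psi.$$
Note that $g\le\min(1,U)$. Since $\beta\delta=L^2$,
$$\min_sf^s\le u-\delta\ \Rightarrow\ \psi\le e^{-L^2},\qquad\qquad\min_sf^s\ge u+\delta\ \Rightarrow\ U\le me^{-L^2}. \tag{4.2}$$
Let $\psi_t$ and $g_t$ be defined in the same way with the term $e_t$ omitted. Write $D_h^r$ for the $r$th derivative in the direction $h$.

**Proposition 4.2.** For all $f,h\in\mathbb R^m$ the following hold.

(a) $p_s(f+h)\le e^{2\beta\|h\|_\infty}p_s(f)$ and $U(f+h)\le e^{\beta\|h\|_\infty}U(f)$.

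(b) $\partial_sU=-\beta p_s$ and $0\le D_h^2U\le\beta^2\|h\|_\infty^2\,g$.

(c) $\sum_{s,s'}|\partial_s\partial_{s'}g|\le3\beta^2g$ and $|D_h^4g|\le C\beta^4\sum_sp_s(h^s)^4$.

(d) $|D_h^r(g-g_t)|\le C(\beta\|h\|_\infty)^rp_t$ for $1\le r\le4$.

**Proof.** Each $e_s$ changes by a factor of at most $e^{\beta\|h\|_\infty}$ in either direction. Also $\log(1+\lambda S)\le\lambda\log(1+S)$ for $\lambda\ge1$ and $S\ge 0$. This gives (a).

Put $\pi_r=\sum_sp_s(h^s)^r$. Differentiation gives
$$D_h\psi=\beta\pi_1\psi,\qquad D_hp_s=\beta(\pi_1-h^s)p_s,\qquad D_h\pi_r=\beta(\pi_1\pi_r-\pi_{r+1}). \tag{4.3}$$
Thus $D_hU=-\beta\pi_1$ and $D_h^2U=\beta^2(\pi_2-\pi_1^2)$. As $\sum_sp_s\le1$, this proves (b).

The first part of (c) follows from $\partial_s\partial_{s'}\psi=\beta^2\psi(2p_sp_{s'}-1_{s=s'}p_s)$. By (4.3), $D_h^4\psi$ is $\beta^4\psi$ times a fixed linear combination of products $\pi_{r_1}\cdots\pi_{r_j}$ with $r_1+\dots+r_j=4$. Hölder's inequality gives $|\pi_r|\le\pi_4^{r/4}$ for $r\le 4$, which proves the second part.

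Finally, $g-g_t=\psi_tp_t$. Applying (4.3) and its analogue for $\psi_t$ bounds the $r$th derivative of this product by $C(\beta\|h\|_\infty)^r\psi_tp_t$. ∎

Fix a neuron $k$ and write $x=x_k$. Let $Y$ be the $m\times N$ matrix formed by the other columns. The symbols $\mathbf E_x$ and $\mathbf P_x$ refer to averaging over $x$ with $Y$ fixed. By Definition 2.2,
$$F_k^s=a+x^s(Ax)^s,\qquad A_{st}=\frac1{\sqrt{Nm}}\Big(\sum_{j\ne k}x_j^t(x_j^s+b)-N1_{s=t}\Big).$$

**Proposition 4.3.** There is an absolute constant $C_0$ such that, with probability at least $1-e^{-3\Lambda}$,
$$\max_{s,t}|A_{st}|\le C_0\eta,\qquad\max_{s,s'}|(AA^T-\Sigma)_{ss'}|\le C_0\eta,\qquad\|Y\|_{\rm op}\le C_0\sqrt n. \tag{4.4}$$

**Proof.** Each $\sqrt{Nm}\,A_{st}$ is a sum of $N$ independent, bounded, centered variables. The quantity
$$\widehat\Sigma_{ss'}=\frac1N\sum_{j\ne k}(x_j^s+b)(x_j^{s'}+b)$$
is an average of independent bounded variables with mean $\Sigma_{ss'}$. By Hoeffding's inequality, each of the bounds $|A_{st}|\le C\eta$ and $|\widehat\Sigma_{ss'}-\Sigma_{ss'}|\le C\eta$ fails with probability at most $2e^{-4\Lambda}$.

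Condition on rows $s$ and $s'$ of $Y$. The variables $mA_{st}A_{s't}$ with $t\notin\{s,s'\}$ are then independent with mean $\widehat\Sigma_{ss'}$. Each is a product of two variables of bounded subgaussian norm, so it has bounded subexponential norm. By Bernstein's inequality, their average is within $C\eta$ of $\widehat\Sigma_{ss'}$ except with probability $2e^{-4\Lambda}$. When the entrywise bounds hold, the omitted values of $t$ cause an error $O(\eta^2+1/m)$ in $(AA^T)_{ss'}$.

By [19, Theorem 4.4.5], $\|Y\|_{\rm op}\le C(\sqrt m+\sqrt N+t)$ except with probability $2e^{-t^2}$. Take $t=2\sqrt\Lambda$. The total failure probability is $O(m^2e^{-4\Lambda})$, which is at most $e^{-3\Lambda}$ because $\Lambda\ge L^2$. ∎

Call $Y$ *regular* if (4.4) holds.

**Proposition 4.4.** If $Y$ is regular, then $\mathbf E_x\,g(F_k)=q(1+O(\varepsilon))$.

**Proof.** Take $\zeta$ independent of $x$. For $0\le\tau\le1$ put
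$$f^s=a+x^s\big(\sqrt\tau\,(Ax)^s+\sqrt{1-\tau}\,\zeta^s\big),\qquad M(\tau)=\mathbf E\,g(f),$$
where the expectation is over $x$ and $\zeta$. Then $M(1)=\mathbf E_xg(F_k)$ and $M(0)=\mathbf Eg(\widetilde F)$.

Let $h_t$ be the vector with coordinates $h_t^s=x^sA_{st}$. Note that $\beta\|h_t\|_\infty\le C_0\beta\eta\le1$. For $0<\tau<1$, Gaussian integration by parts gives
$$M'(\tau)=\frac1{2\sqrt\tau}\sum_t\mathbf E\big[x^tD_{h_t}g(f)\big]-\frac12\sum_{s,s'}\Sigma_{ss'}\mathbf E\big[x^sx^{s'}\partial_s\partial_{s'}g(f)\big]. \tag{4.5}$$

Changing $x^t$ moves the coordinate $f^t$ by a large amount, so we first work with $g_t$, which ignores that coordinate. Fix $t$ and condition on everything except $x^t$. The function
$$J(y)=D_{h_t}g_t\big(f+\sqrt\tau\,(y-x^t)h_t\big),\qquad-1\le y\le1,$$
does not depend on $x^t$. The trapezoid rule gives
$$\mathbf E_{x^t}[x^tJ(x^t)]=\frac12\int_{-1}^1J'(y)\,dy=\mathbf E_{x^t}J'(x^t)+O(\max|J'''|).$$
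Here $J'(x^t)=\sqrt\tau\,D_{h_t}^2g_t(f)$. By Proposition 4.2(a), (c), and (d), for either value of $x^t$,
$$\max|J'''|\le C\beta^4\Big(\sum_sp_s(f)A_{st}^4+\eta^4p_t(f)\Big).$$
By (d), replacing $g_t$ with $g$ in the first and second derivatives costs $O(\beta\eta\,p_t(f))$. Hence
$$\mathbf E\big[x^tD_{h_t}g(f)\big]=\sqrt\tau\,\mathbf E\,D_{h_t}^2g(f)+O\Big(\mathbf E\Big[\beta\eta\,p_t(f)+\beta^4\sum_sp_s(f)A_{st}^4\Big]\Big).$$

We sum this over $t$. We have $\sum_tp_t=g$, and $\sum_tA_{st}^4\le C_0^2\eta^2(AA^T)_{ss}\le C\eta^2$. Also
$$\sum_tD_{h_t}^2g=\sum_{s,s'}(AA^T)_{ss'}\,x^sx^{s'}\partial_s\partial_{s'}g.$$
Substituting in (4.5), and using (4.4) and Proposition 4.2(c), we get
$$|M'(\tau)|\le C\big(\beta^2\eta+\tau^{-1/2}(\beta\eta+\beta^4\eta^2)\big)M(\tau)\le C\tau^{-1/2}\eta^{1/3}M(\tau).$$
Therefore $M(1)=M(0)e^{O(\eta^{1/3})}$. By (4.2),
$$(1-e^{-L^2})\,q(u-\delta)\le M(0)\le q(u+\delta)+me^{-L^2}.$$
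Proposition 4.1 now gives $M(0)=q(1+O(\varepsilon))$. ∎

Next we show that this estimate survives conditioning on the stability of other neurons. Define
$$T_k=\mathbf E\prod_{i\le k}\psi(F_i),\qquad T_0=1.$$

**Proposition 4.5.** Uniformly for $1\le k\le n$, we have $T_k/T_{k-1}=1-q(1+O(\varepsilon))$.

**Proof.** We prove the estimate, with a constant independent of $k$, under the hypothesis $T_{k-1}\ge e^{-2\Lambda}$. This suffices by induction, because the estimates up to step $k$ give $T_k\ge(1-3q/2)^k\ge e^{-2\Lambda}$.

For $i<k$, separate the contribution of neuron $k$ by writing
$$F_i=F_i^-+\Delta_i,\qquad\Delta_i^s=\frac{x_i^s\,w_{ik}\,(x^s+b)}{\sqrt{Nm}},\qquad\|\Delta_i\|_\infty\le\frac{2|w_{ik}|}{\sqrt{Nm}}.$$
The vectors $F_i^-$ depend only on $Y$. Put
$$H=\sum_{i<k}U(F_i),\qquad H^-=\sum_{i<k}U(F_i^-),\qquad R=H-H^-.$$
Then $T_{k-1}=\mathbf Ee^{-H}$ and $T_{k-1}-T_k=\mathbf E[g(F_k)e^{-H}]$. Call $Y$ *good* if it is regular and $H^-\le6\Lambda$.

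*Step 1: only good $Y$ matter.* Except with probability $2ne^{-8\Lambda}$, every $|w_{ik}|$ is at most $4\sqrt{m\Lambda}$. In that case $\beta\|\Delta_i\|_\infty\le C\beta\eta\le\log2$, so $H^-\le2H$ by Proposition 4.2(a). Together with Proposition 4.3, this gives
$$\mathbf E[e^{-H};\,Y\text{ not good}]\le e^{-3\Lambda}+2ne^{-8\Lambda}+e^{-3\Lambda}\le3e^{-L^2}T_{k-1}. \tag{4.6}$$

*Step 2: the linear part of $R$.* Fix a good $Y$. Let $V$ have the same shape as $Y$, with $V_{si}=p_s(F_i^-)x_i^s$ for $i<k$ and all other columns zero. The linear term in the Taylor expansion of $R$ is
$$R_1=\sum_{i<k}D_{\Delta_i}U(F_i^-)=(x+b\mathbf 1)^TBx,\qquad B=-\frac{\beta\,VY^T}{\sqrt{Nm}}.$$
Column $i<k$ of $V$ has $\ell_1$ norm $g(F_i^-)\le\min(1,U(F_i^-))$. Hence $\|V\|_F^2$, $\|V^T\mathbf 1\|_2^2$, and $|\operatorname{tr}VY^T|$ are all at most $6\Lambda$. Since $\|Y\|_{\rm op}\le C_0\sqrt n$,
$$\|B\|_F+\|B^T\mathbf 1\|_2+|\operatorname{tr}B|\le C\beta\eta.$$
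The Hanson–Wright inequality [15] states that
$$\mathbf P_x\big(|x^TBx-\operatorname{tr}B|>t\big)\le2\exp\Big(-C^{-1}\min\big(t^2/\|B\|_F^2,\ t/\|B\|_{\rm op}\big)\Big).$$
Combining it with Hoeffding's inequality for $\mathbf 1^TBx$ gives
$$\mathbf P_x(|R_1|>C\beta\eta\,t)\le4e^{-t}\qquad(t\ge1). \tag{4.7}$$
Since $U$ is convex, $R\ge R_1$. As $\beta\eta\to0$, (4.7) implies
$$\mathbf E_xe^{-2R}\le C. \tag{4.8}$$

*Step 3: the remainder.* Outside a set of $\mathbf P_x$-probability at most $5e^{-L^2}$, we have $|R_1|\le C\beta\eta L^2$ and $\max_i|w_{ik}|\le2L\sqrt m$. There $\beta\|\Delta_i\|_\infty\le4\beta L/\sqrt N\le1$. Proposition 4.2(a) and (b) then give
$$0\le R-R_1\le C\beta^2\frac{L^2}N\sum_{i<k}g(F_i^-)\le CL^2\beta^2\eta^2.$$
Thus $|R|\le C\varepsilon$ outside the exceptional set. On that set we use (4.8) and the Cauchy–Schwarz inequality. It follows that every function $\chi$ of $x$ with values in $[0,1]$ satisfies
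$$\mathbf E_x[\chi e^{-R}]=(1+O(\varepsilon))\,\mathbf E_x\chi+O(e^{-L^2/2}).$$
Take $\chi=1$ and $\chi=g(F_k)$, and apply Proposition 4.4. For every good $Y$ we obtain
$$\mathbf E_x[g(F_k)e^{-H}]=q(1+O(\varepsilon))\,\mathbf E_xe^{-H}.$$
Averaging over $Y$ and using (4.6) gives $T_{k-1}-T_k=q(1+O(\varepsilon))T_{k-1}$. ∎

**Theorem 4.1.** Let $b\in\{0,1\}$, and suppose Assumptions 2.1 and 4.1 hold. For $1\le k\le n$ put $\mu_k=\min_{i\le k}\min_sF_i^s$. Then both $\mathbf P(\mu_k>\kappa)$ and $\mathbf P(\mu_k\ge\kappa)$ are of the form
$$\exp\Big\{-kq\Big(1+O\big(L^{7/2}(q+1/n)^{1/6}\big)\Big)\Big\}.$$

**Proof.** By Proposition 4.5 and (4.1), $\log T_k=-kq(1+O(\varepsilon))$ for either choice of $u$.

With $u=\kappa-\delta$, (4.2) gives
$$\mathbf P(\mu_k\ge\kappa)\le T_k\exp(kme^{-L^2}).$$
With $u=\kappa+\delta$, any neuron with $\min_sF_i^s\le\kappa$ has $\psi(F_i)\le e^{-L^2}$. The neurons are exchangeable, so
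$$T_k\le\mathbf P(\mu_k>\kappa)+ke^{-L^2}T_{k-1}\le\mathbf P(\mu_k>\kappa)+2ke^{-L^2}T_k.$$
These two bounds and (4.1) prove the theorem. ∎

We can now state the replacement for Theorem 4.4 of [12]. From here on, $q=q(0)$.

**Theorem 4.2.** Let $b\in\{0,1\}$, suppose Assumption 2.1 holds, and let $G$ be given by (3.3).

(a) If $n/(20L)\le m\le n$ and $q\le L^{-24}$, then
$$\log\mathbf P(\mathbf S_m)=\Big(1+O\big(L^{7/2}(q+1/n)^{1/6}\big)\Big)\log G.$$
In particular, for each $c_0>2$ there is $c_1>0$ such that the relative error is at most $n^{-c_1}$ whenever $n$ is large and $n/(20L)\le m\le n/(c_0L)$.

(b) We have $\max_{1\le m\le n}|\mathbf P(\mathbf S_m)-G|=O(L^{7/2}n^{-1/6})$.

(c) We have $\sup_{m>n}\mathbf P(\mathbf S_m)\to0$ as $n\to\infty$.

**Proof.** (a) Since $a^2\le20L$, we have $q\ge\bar\Phi(a)\ge n^{-20}$. Apply Theorem 4.1 with $\kappa=0$ and $k=n$, together with (2.1) and $\log G=-nq(1+O(q))$. For the last assertion, fix $c'\in(2,c_0)$. Then
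$$q\le m\bar\Phi(\sqrt{c'L})+2\bar\Phi(a-\sqrt{c'L}),$$
which is polynomially small, uniformly in the stated range.

(b) First suppose $m<n/(20L)$. Condition on pattern $s$ and column $i$. Then $F_i^s$ is a positive multiple of $K+\Theta$, where $\Theta$ is a sum of $(m-1)K$ independent signs. Here $K=N$ if $b=0$, and $K=\sum_{j\ne i}v_j^s$ if $b=1$. Hoeffding's inequality gives
$$\mathbf P(F_i^s\le0)\le\mathbf Ee^{-K/(2m)}\le e^{-N/(5m)}\le2n^{-4}.$$
Also $1-G\le nme^{-a^2/4}$. So $\mathbf P(\mathbf S_m)$ and $G$ are both $1-O(n^{-2})$.

Now suppose $n/(20L)\le m\le n$. If $q\le n^{-1/2}$, part (a) gives
$$|\mathbf P(\mathbf S_m)-G|\le CL^{7/2}n^{-1/6}(1+nq)^{1/6}\,nq\,e^{-nq/2}=O(L^{7/2}n^{-1/6}).$$
If $q>n^{-1/2}$, choose $\kappa<0$ with $q(\kappa)=n^{-1/2}$. Theorem 4.1 gives $\mathbf P(\mathbf S_m)\le\mathbf P(\mu_n\ge\kappa)\le e^{-\sqrt n/2}$, while $G\le e^{-\sqrt n}$.

(c) Take any sequence with $m>n\to\infty$. Fix $k$ and condition on pattern 1. For $i\le k$,
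$$F_i^1\le2+\frac1{\sqrt m}\sum_{t=2}^m\omega_i^t,\qquad\omega_i^t=\frac{x_i^1x_i^t}{\sqrt N}\sum_{j\ne i}x_j^t(x_j^1+b).$$
The vectors $(\omega_i^t)_{i\le k}$ are conditionally independent, identically distributed, and centered, with bounded fourth moments. The covariances between distinct coordinates are $O(1/N)$, and the variances tend to $1+b^2$ in probability. Lyapunov's central limit theorem gives $\limsup\mathbf P(\mathbf S_m)\le\Phi(2)^k$. Now let $k\to\infty$. ∎

## 5. Results

We now evaluate (3.3) and compare it with (3.1) and (3.2). Define $y$ by $m\bar\Phi(y)=1$. When $m$ is of order $n/L$, we have $y^2=2L+O(\log L)$. Write $G_{\rm LKS}=(1-q_*)^n$.

**Proposition 5.1.** Let $b=1$ and $n\to\infty$.

(a) If $a^2/L\to c\in(2,8)$ and $\gamma=\sqrt{c/2}-1$, then
$$q\sim2^{1-\gamma}\,\Gamma(1-\gamma)\,\bar\Phi(a-y),\qquad q_*\sim\Gamma(1-\gamma)\,\bar\Phi(a-y).$$

(b) If $a^2=8L+o(\sqrt L)$, then $q\sim q_*\sim\frac12m\bar\Phi(a/\sqrt2)$.

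**Proof.** With $r(z)=\frac12\big(\bar\Phi(a-z)+\bar\Phi(a+z)\big)$,
$$q=\int_{-\infty}^\infty\big[1-(1-r(z))^m\big]\phi(z)\,dz. \tag{5.1}$$
For $|z|\le L$, the argument of $\Phi$ in (3.2) is $a-z+O(L/m)$. As in Proposition 4.1, the logarithmic derivative of $1-\Phi^m$ is $O(L)$ there. The region $|z|>L$ contributes $O(e^{-L^2/2})$. Hence $q_*$ is asymptotic to (5.1) with $r(z)$ replaced by $\bar\Phi(a-z)$.

(a) Write (5.1) as twice the integral over $z\ge0$, and substitute $z=a-y+v/y$. Note that $\gamma_n=(a-y)/y\to\gamma\in(0,1)$. For fixed $v$,
$$mr(z)\to e^v/2,\qquad\phi(z)/\phi(a-y)\to e^{-\gamma v}.$$
For $z\ge0$ we have $r(z)\le\bar\Phi(a-z)$, and for $t\ge0$ we have $\bar\Phi(y+t)\le e^{-yt}\bar\Phi(y)$. So the integrand, divided by $\phi(a-y)$, is at most $\min(1,e^v)e^{-\gamma_nv}$. Dominated convergence gives
$$q\sim\frac{2\phi(a-y)}y\int_{-\infty}^\infty\big(1-e^{-e^v/2}\big)e^{-\gamma v}\,dv=2^{1-\gamma}\,\Gamma(1-\gamma)\,\frac{\phi(a-y)}{\gamma y}.$$
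The last fraction is asymptotic to $\bar\Phi(a-y)$. For $q_*$ we integrate over the whole line, the leading factor 2 is absent, and $e^v$ replaces $e^v/2$.

(b) Put $\chi(z)=[1-(1-r(z))^m]/(mr(z))$. This function is even and takes values in $[0,1]$. Therefore
$$q=m\int\bar\Phi(a-z)\chi(z)\phi(z)\,dz=m\bar\Phi(a/\sqrt2)\;\mathbf E\big[\chi(Z_0)\mid Z_0+Z_1>a\big].$$
Under this conditioning, $Z_0+Z_1-a\to0$ in probability, and the law of $Z_0-Z_1$ is unchanged. So $Z_0-a/2$ converges in distribution to a centered normal variable of variance $1/2$.

Our hypothesis gives $a/2-y\to0$. Hence $mr(a/2+w)$ tends to $0$ for $w<0$ and to $\infty$ for $w>0$, uniformly on compact sets not containing $0$. Accordingly $\chi(a/2+w)$ tends to $1$ and to $0$, and the conditional expectation tends to $1/2$. The same argument applies to $q_*$, where evenness is not needed. ∎

**Theorem 5.1 (the critical window).** Let $b=1$, suppose Assumption 2.1 holds, and let
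$$n/m=8L-6\log L+4t+o(1)$$
for a fixed real $t$. Then the number $W$ of unstable neurons converges in distribution to a Poisson variable with mean
$$\nu=\frac{e^{-t}}{32\sqrt{2\pi}}.$$
In particular $\mathbf P(\mathbf S_m)\to e^{-\nu}$. Moreover, (1.1) holds for every fixed $\alpha\in(0,1)$.

**Proof.** By Proposition 5.1(b),
$$nq\sim\frac{n^2e^{-a^2/4}}{2\sqrt\pi\,a^3}\to\nu.$$
For $0\le\theta\le1$,
$$\mathbf E\theta^W=\sum_{J\subseteq\{1,\dots,n\}}\theta^{n-|J|}(1-\theta)^{|J|}\,\mathbf P(\text{all neurons in }J\text{ are stable}).$$
By Theorem 4.1 and (2.1), this equals $\big(\theta+(1-\theta)e^{-q(1+o(1))}\big)^n$, which tends to $e^{-(1-\theta)\nu}$. This proves the Poisson limit.

The function $G$ is nonincreasing in $m$, since raising $m$ adds coordinates to $\widetilde F$ and lowers $a$. By Theorem 4.2(b) and (c), $\mathbf P(\mathbf S_{m'})\le e^{-\nu}+o(1)$ uniformly over all $m'\ge m$. Taking $t$ slightly above and slightly below the solution of $e^{-\nu}=\alpha$ gives (1.1). ∎

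**Remark.** The factor $1/2$ in Proposition 5.1(b) arises by the mechanism known from the critical case of Derrida's generalized random energy model [5, 10]. Here the neurons and the patterns play the roles of its two levels.

**Theorem 5.2 (beyond capacity).** Suppose Assumption 2.1 holds and $m\sim n/(cL)$.

(a) If $b=1$, $2<c<8$, and $\gamma=\sqrt{c/2}-1$, then
$$-\log\mathbf P(\mathbf S_m)\sim2^{1-\gamma}\,\Gamma(1-\gamma)\,n\,\bar\Phi(a-y)=n^{\sqrt{2c}-c/2+o(1)}.$$

(b) If $b=0$ and $2<c<4$, then
$$-\log\mathbf P(\mathbf S_m)\sim nm\,\bar\Phi(a)=n^{2-c/2+o(1)}.$$

**Proof.** Theorem 4.2(a) gives $-\log\mathbf P(\mathbf S_m)\sim nq$. For (a), use Proposition 5.1(a) and $(a-y)^2/2\sim\gamma^2L$. For (b), use $q=1-\Phi(a)^m\sim m\bar\Phi(a)$. ∎

Table 1 collects the comparison for $0/1$ neurons. Its first row follows directly from (3.1), and its second from Proposition 5.1.

| Quantity | Limit in the critical window | Asymptotics of $-\log$ for $m\sim n/(cL)$, $2<c<8$ |
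| :-- | :-: | :-: |
| $G_{\rm ind}$ | $e^{-2\nu}$ | $n^{2-c/4+o(1)}$ |
| $G_{\rm LKS}$ | $e^{-\nu}$ | $\Gamma(1-\gamma)\,n\bar\Phi(a-y)$ |
| $G$ and $\mathbf P(\mathbf S_m)$ | $e^{-\nu}$ | $2^{1-\gamma}\Gamma(1-\gamma)\,n\bar\Phi(a-y)$ |

Table 1: Three formulas compared with the true storage probability.

Full independence gives the square of the true limit in the window, and the wrong power of $n$ beyond it. The formula of Lee, Kothari, and Shin has the correct limit in the window. For $2<c<8$ its exponent is too small by the factor $2^{1-\gamma}$.

The range in Theorem 4.2(a) cannot be extended to $c_0=2$.

**Theorem 5.3.** Let $b=1$, suppose Assumption 2.1 holds, and let $m=\lfloor N/(2L+(\log L)^2)\rfloor$. For large $n$,
$$\mathbf P(\mathbf S_m)\ge e^{-n},\qquad G\le L^{-n/3}.$$
Thus $\log\mathbf P(\mathbf S_m)/\log G\to0$ along this sequence.

**Proof.** See appendix A. ∎

## 6. Conclusion

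Once the signs of the correlations are restored, the multivariate normal description proposed in [12] can be proved. For uniformly random patterns and zero thresholds, it gives the exponent of the storage probability from $n/(20\log n)$ to $n/(c_0\log n)$ patterns, for every $c_0>2$. The upper end is almost four times the capacity of the $0/1$ model and almost twice that of the $\pm1$ model.

Near $n/(2\log n)$ patterns the description fails for $0/1$ neurons. It is then cheaper to cancel the common noise at all neurons simultaneously than to control it at each neuron separately. We have not determined the exponent at or above that point, and we do not claim that the power $1/6$ in the error terms is optimal.

## Appendix A. The partial coloring lemma and Theorem 5.3

**Partial coloring lemma** (Lovett and Meka [13, Theorem 4]). Let $d_1,\dots,d_n\in\mathbb R^k$ and $\sigma\in[-1,1]^k$. Let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le k/16$. Then there is $\sigma'\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\langle\sigma'-\sigma,d_i\rangle|\le\lambda_i\|d_i\|_2$ for every $i$.

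In [13] those coordinates are arbitrarily close to $\pm1$, and the form above follows by compactness. The rounding scheme in Step 3 below is the standard one of discrepancy theory [3, 13, 16].

**Proof of Theorem 5.3.** Put $l=\log L$, so that $a^2=2L+l^2+o(1)$.

*Step 1: the bound on $G$.* Let $z_1=l^2/\sqrt L$. For large $n$ we have $(a-z_1)^2\le2L-l^2$, so
$$m\bar\Phi(a-z_1)\ge e^{l^2/2-O(l)}\ge2L.$$
Thus $mr(z)\ge L$ for $|z|\ge z_1$. By (5.1), $1-q\le z_1+1/n\le L^{-1/3}$, as required.

*Step 2: two events invariant under sign changes.* Let $\kappa=l^{3/2}/\sqrt L$. Let $\mathcal E$ be the event that all aligned fields of the model with $b=0$ exceed $\kappa$. Since $(a-\kappa)^2=2L+(1+o(1))l^2$, Assumption 4.1 holds for that model and this margin. By Theorem 4.1,
$$\mathbf P(\mathcal E)\ge\exp(-2nL^{-24}).$$

Let $\mathcal R$ be the event that, for every $i$, every $k\ge1$, and every set $J$ of $k$ neurons,
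$$\sum_{j\in J}w_{ij}^2\le4m\big(2k\log(en/k)+nL^{-20}\big). \tag{A.1}$$
Given $x_i$, the weights $w_{ij}$ are independent and satisfy $\mathbf Ee^{w_{ij}^2/(4m)}\le\sqrt2$. Markov's inequality and $\binom nk\le(en/k)^k$ give $\mathbf P(\mathcal R^c)\le n^2\exp(-nL^{-20})$. Hence $\mathbf P(\mathcal E\cap\mathcal R)=e^{-o(n)}$.

For $\sigma\in\{\pm1\}^n$, replace each column $x_j$ with $\sigma_jx_j$. This leaves the fields for $b=0$ unchanged, and it preserves $\mathcal E$ and $\mathcal R$. After the replacement, the field for $b=1$ differs from the field for $b=0$ by
$$\frac{x_i^s}{\sqrt{Nm}}\sum_jw_{ij}\sigma_j,$$
where $x$ and $w$ denote the original values. On $\mathcal E$, the new patterns are therefore all stable for $b=1$ if
$$\max_i\Big|\sum_jw_{ij}\sigma_j\Big|\le\kappa\sqrt{Nm}=(\sqrt2+o(1))\,m\,l^{3/2}. \tag{A.2}$$

*Step 3: on $\mathcal R$, some $\sigma$ satisfies (A.2).* Start from a vertex of the nonempty polytope $\{\sigma\in[-1,1]^n:\sum_j\sigma_jx_j=0\}$. At most $m$ of its coordinates lie in $(-1,1)$, and it satisfies $\sum_jw_{ij}\sigma_j=-m\sigma_i$.

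Suppose the current set $J$ of fractional coordinates has size $k\ge1$. Apply the lemma with $d_i=(w_{ij})_{j\in J}$ and $\lambda_i=4\sqrt{\log(16n/k)}$. The number of fractional coordinates is at least halved. By (A.1), each sum $\sum_jw_{ij}\sigma_j$ changes by at most
$$C\sqrt{mk}\,\log(16n/k)+CL^{1/2-10}\sqrt{mn}.$$
The first term is increasing in $k$ for $k\le n$, and after $j$ rounds we have $k\le m2^{-j}$. There are $O(L)$ rounds. So the final sign vector satisfies
$$\max_i\Big|\sum_jw_{ij}\sigma_j\Big|\le m+Cm\sum_{j\ge0}2^{-j/2}\log(16\cdot2^jn/m)+CL^{-8}\sqrt{mn}=O(ml).$$
This implies (A.2) for large $n$.

Every orbit of the sign changes has $2^n$ elements, and each orbit inside $\mathcal E\cap\mathcal R$ contains a stable set of patterns. Therefore
$$\mathbf P(\mathbf S_m)\ge2^{-n}\,\mathbf P(\mathcal E\cap\mathcal R)\ge e^{-n}.\qquad∎$$

## References

[1] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, "Free Energy of the Hopfield Model," arXiv:2611.03306 (2026).

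[2] S. Amari, "On Mathematical Methods in the Theory of Neural Networks," *IEEE Proceedings of the First International Conference on Neural Networks*, 3 (1987) 3–10.

[3] J. Beck and T. Fiala, "Integer-Making Theorems," *Discrete Applied Mathematics*, 3 (1981) 1–8.

[4] A. Bovier, "Sharp Upper Bounds on Perfect Retrieval in the Hopfield Model," *Journal of Applied Probability*, 36 (1999) 941–950.

[5] A. Bovier and I. Kurkova, "Derrida's Generalised Random Energy Models 1: Models with Finitely Many Hierarchies," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 40 (2004) 439–480.

[6] S. Chatterjee, "A Simple Invariance Theorem," arXiv:math/0508213 (2005).

[7] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *Annals of Statistics*, 41 (2013) 2786–2819.

[8] S. S. Gupta, "Probability Integrals of Multivariate Normal and Multivariate $t$," *Annals of Mathematical Statistics*, 34 (1963) 792–828.

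[9] J. J. Hopfield, "Neural Networks and Physical Systems with Emergent Collective Computational Abilities," *Proceedings of the National Academy of Sciences*, 79 (1982) 2554–2558.

[10] N. Kistler, "Derrida's Random Energy Models. From Spin Glasses to the Extremes of Correlated Random Fields," arXiv:1412.0958 (2014).

[11] J. Komlós and R. Paturi, "Convergence Results in an Associative Memory Model," *Neural Networks*, 1 (1988) 239–250.

[12] K. Lee, S. C. Kothari, and D. Shin, "Probabilistic Information Capacity of Hopfield Associative Memory," *Complex Systems*, 6(1) (1992).

[13] S. Lovett and R. Meka, "Constructive Discrepancy Minimization by Walking on the Edges," *SIAM Journal on Computing*, 44 (2015) 1573–1582; theorem numbering as in arXiv:1203.5747.

[14] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The Capacity of the Hopfield Associative Memory," *IEEE Transactions on Information Theory*, 33 (1987) 461–482.

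[15] M. Rudelson and R. Vershynin, "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18 (2013), no. 82.

[16] J. Spencer, "Six Standard Deviations Suffice," *Transactions of the American Mathematical Society*, 289 (1985) 679–706.

[17] M. Stojnic, "Capacity of the Hebbian-Hopfield Network Associative Memory," arXiv:2403.01907 (2024).

[18] M. Talagrand, *Mean Field Models for Spin Glasses, Volume I* (Berlin, Springer, 2011).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge, Cambridge University Press, 2018).

[20] G. Weisbuch and F. Fogelman-Soulié, "Scaling Laws for the Attractors of Hopfield Networks," *Journal de Physique Lettres*, 46 (1985) L623–L630.
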